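# Accumulation Points of the Iterative Proportional Fitting Procedure via the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** The iterative proportional fitting procedure (IPF procedure) rescales the rows and the columns of a matrix in turn, so that their sums match prescribed positive marginals. Gietl and Reffel (2013) showed that, for every finite nonnegative matrix without zero rows or columns, the even-step subsequence and the odd-step subsequence both converge. We prove this theorem by two applications of the triangle inequality and a telescoping sum. The proof needs no I-divergence, no minimization problem and no compactness argument. It also shows that, from the first step on, both subsequences have finite $L_1$-length, with an explicit bound that depends only on the marginals.

**Keywords** Iterative proportional fitting · Sinkhorn algorithm · Accumulation points · Gini mean difference · Finite length

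**Mathematics Subject Classification** 68W40 · 62H17 · 65F35

## 1. Introduction

The IPF procedure, also called the Sinkhorn algorithm, is the standard way to scale a nonnegative $k\times\ell$ matrix to prescribed row and column sums. It corrects all rows, then all columns, and repeats. If the zeros of the matrix are incompatible with the marginals, or if the two marginals have different totals, the resulting sequence cannot converge. Gietl and Reffel (2013, Theorem 6.3) proved that its even-step and odd-step subsequences converge nevertheless.

The purpose of this paper is to give a simpler proof of their theorem, under the same hypotheses. To two consecutive matrices of the sequence we attach a nonnegative number, a sum of absolute values of $2\times2$ determinants. At each step this number drops by at least a fixed multiple of the distance between a matrix and its second successor. These distances are therefore summable, and the theorem follows.

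The procedure goes back to Kruithof (1937) and Deming and Stephan (1940). Criteria for convergence of the whole sequence were given by Bregman (1967) and Csiszár (1975). For the two subsequences, we know of two earlier lines of proof. The first uses I-divergence. Gietl and Reffel specialize the alternating minimization theory of Csiszár and Tusnády (1984). They establish three-, four- and five-points properties, show that the divergence of consecutive matrices tends to its minimum, extract an accumulation point, and prove by monotonicity that it is the limit. Baradat and Ventre (2024) also work with I-divergence. The second line is due to Brossard and Leuridan (2018). They prove a theorem on infinite products of stochastic matrices, deduce that the multipliers converge, and then pass from the multipliers to the matrices. The last two papers, as well as Aas (2014) and Hayashi et al (2024), also describe the structure of the limits, which we do not attempt.

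Our ingredients have precedents. The number we monitor is a weighted form of the mean difference of Gini (1912), and it is classical that averaging does not increase it. The closest earlier argument is in Brossard and Leuridan (2018, Theorem 8). For products of doubly stochastic matrices with diagonals bounded away from zero, they bound the $L_1$-steps of a vector $v$ by the decrease of $\sum_{i,p}|v_i-v_p|$. Their analysis of the IPF procedure rests on a different result, their Theorem 7. Our contribution is the observation that the weighted mean difference directly controls the steps of the IPF matrices themselves. We have not found this argument, or the resulting bound on the length, in the literature.

Section 2 introduces the mean difference, and Section 3 sets up the IPF procedure. Section 4 contains the only lemma. Section 5 proves the theorem and then derives the classical convergence criterion from it.

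Throughout, the indices $i,p$ run over the rows $1,\dots,k$ and the indices $j,q$ run over the columns $1,\dots,\ell$. A subscript $+$ replaces an index that has been summed out. A *weight matrix* is a nonnegative matrix whose row sums and column sums are all positive. We write $\|S\|:=\sum_{i,j}|s_{ij}|$. We call $S$ *dominated* by $T$ if $S$ vanishes wherever $T$ does.

## 2. Mean difference between weight matrices

The *mean difference* of two $k\times\ell$ weight matrices $S=((s_{ij}))$ and $T=((t_{ij}))$ is

$$
G(S,T):=\sum_{i,j}\sum_{p,q}\left|s_{ij}t_{pq}-t_{ij}s_{pq}\right|. \tag{2.1}
$$

If $T$ has positive entries with total sum one, this is Gini's mean difference of the ratios $s_{ij}/t_{ij}$ under the weights $t_{ij}$. In the form (2.1), zero entries need no special treatment.

The value $G(S,T)$ is unchanged when both matrices are transposed, and it satisfies

$$
0\le G(S,T)\le 2s_{++}t_{++}. \tag{2.2}
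$$

## 3. IPF procedure

Fix a $k\times\ell$ weight matrix $A=((a_{ij}))$, positive *row marginals* $r=(r_1,\dots,r_k)$ and positive *column marginals* $c=(c_1,\dots,c_\ell)$. Nothing else is assumed. In particular, $r_+$ and $c_+$ may differ.

The *IPF sequence* $(A(t))$ starts at $A(0):=A$. For even $t\ge0$, it continues with a fitting of the rows and a fitting of the columns,

$$
a_{ij}(t+1):=\frac{r_i}{a_{i+}(t)}\,a_{ij}(t), \tag{3.1}
$$

$$
a_{ij}(t+2):=\frac{c_j}{a_{+j}(t+1)}\,a_{ij}(t+1). \tag{3.2}
$$

Each step multiplies the entries by positive numbers. Hence every $A(t)$ is a weight matrix with the same zeros as $A$, and no denominator vanishes. The matrix $A(t)$ has row sums $r$ for odd $t\ge1$, and column sums $c$ for even $t\ge2$.

## 4. Three-points inequality

For even $t\ge 2$, the matrix $A(t+2)$ arises by fitting $A(t+1)$ to the column sums of $A(t)$. The following lemma holds for any three matrices related in this way. Appendix A explains it in terms of areas.

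**Lemma 4.1** (Three-points inequality)**.** *Let $S$ and $T$ be weight matrices of the same size, and define $U$ by $u_{ij}:=(s_{+j}/t_{+j})\,t_{ij}$. Then*

$$
\sum_{i,j}t_{+j}\,|s_{ij}-u_{ij}|\le G(S,T)-G(T,U). \tag{4.1}
$$

*Proof.* Let $G_{jq}$ denote the part of the sum (2.1) that belongs to a fixed ordered pair of columns $(j,q)$. The definition of $U$ gives

$$
G_{jq}(T,U)=\sum_{i,p}t_{ij}t_{pq}\left|\frac{s_{+q}}{t_{+q}}-\frac{s_{+j}}{t_{+j}}\right|
=\left|s_{+j}t_{+q}-t_{+j}s_{+q}\right|. \tag{4.2}
$$

In particular, $G_{jj}(T,U)=0$. For $q\ne j$, the triangle inequality for the sum over $i$ and $p$ yields

$$
G_{jq}(S,T)=\sum_{i,p}\left|s_{ij}t_{pq}-t_{ij}s_{pq}\right|
\ge\left|s_{+j}t_{+q}-t_{+j}s_{+q}\right|=G_{jq}(T,U). \tag{4.3}
$$

For $q=j$, the triangle inequality for the sum over $p$ alone yields

$$
G_{jj}(S,T)\ge\sum_i\left|s_{ij}t_{+j}-t_{ij}s_{+j}\right|=\sum_i t_{+j}\,|s_{ij}-u_{ij}|. \tag{4.4}
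$$

Adding (4.3) and (4.4) over all pairs $(j,q)$ gives (4.1). $\square$

## 5. Accumulation points of the IPF sequence

It remains to bound the weights $t_{+j}$ in (4.1) from below and to sum over the steps. We abbreviate

$$
g(t):=G\bigl(A(t),A(t+1)\bigr)\qquad\text{and}\qquad
\delta:=\frac{(\min_i r_i)(\min_j c_j)}{\max\{r_+,c_+\}}>0.
$$

**Theorem 5.1** (Accumulation points of the IPF sequence)**.** *For every $k\times\ell$ weight matrix $A$ and all positive marginals $r$ and $c$, the IPF sequence satisfies*

$$
\sum_{t=1}^{\infty}\|A(t+2)-A(t)\|\le\frac{2r_+c_+}{\delta}. \tag{5.1}
$$

*Consequently:*

*(i) The subsequence $A(0),A(2),A(4),\dots$ converges.*

*(ii) The subsequence $A(1),A(3),A(5),\dots$ converges.*

*In particular, the IPF sequence has at most two accumulation points.*

*Proof.* Let $t\ge2$ be even. Then $A(t)$ has column sums $c$, so none of its row sums exceeds $c_+$. Therefore

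$$
a_{+j}(t+1)=\sum_i\frac{r_i}{a_{i+}(t)}\,a_{ij}(t)\ge\frac{\min_i r_i}{c_+}\,c_j\ge\delta. \tag{5.2}
$$

Apply Lemma 4.1 to $S=A(t)$ and $T=A(t+1)$. By (3.2) we have $U=A(t+2)$, and so

$$
\delta\,\|A(t+2)-A(t)\|\le g(t)-g(t+1). \tag{5.3}
$$

For odd $t\ge1$, the same argument applies to the transposed matrices, with $r$ and $c$ interchanged. It gives $a_{i+}(t+1)\ge\delta$ and again (5.3).

Now sum (5.3) over $t\ge1$. The right-hand side telescopes, and (2.2) gives $g(t)\ge0$ and $g(1)\le 2r_+c_+$. This proves (5.1). The increments of each of the two subsequences thus form an absolutely convergent series, which proves (i) and (ii). $\square$

This completes the proof of the theorem of Gietl and Reffel. For marginals of total sum one, the elementary estimate (5.2) also appears in Wang (2026, Lemma 2.5).

We turn to consequences. Let $C^*$ be the even-step limit and $R^*$ the odd-step limit. By the proof above, the row sums of $C^*$ and the column sums of $R^*$ are at least $\delta$. The multipliers in (3.1) and (3.2) therefore converge to the positive numbers

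$$
x_i:=\frac{r_i}{c^*_{i+}}\qquad\text{and}\qquad y_j:=\frac{c_j}{r^*_{+j}}.
$$

These satisfy

$$
r^*_{ij}=x_ic^*_{ij},\qquad c^*_{ij}=y_jr^*_{ij},\qquad \sum_i\frac{r_i}{x_i}=c_+,\qquad \sum_j\frac{c_j}{y_j}=r_+. \tag{5.4}
$$

If $a_{ij}>0$, the ratio $a_{ij}(t+2)/a_{ij}(t)$ tends to $x_iy_j$ along the even steps. Since the entries are bounded, we conclude, as in Aas (2014, proof of Proposition 1), that

$$
x_iy_j\le1\quad\text{whenever }a_{ij}>0. \tag{5.5}
$$

The criterion of Bregman (1967) and Csiszár (1975), which is Theorem 6.4 in Gietl and Reffel (2013), now follows as well.

**Theorem 5.2** (Convergence of the IPF procedure)**.** *Under the assumptions of Theorem 5.1, the whole IPF sequence converges if and only if some nonnegative matrix $D$ dominated by $A$ has row sums $r$ and column sums $c$.*

*Proof.* If the sequence converges, its limit is such a matrix.

Conversely, let $D$ be given. Then $r_+=d_{++}=c_+$, and (5.5) and (5.4) yield

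$$
\sum_i r_ix_i=\sum_{i,j}d_{ij}x_i\le\sum_{i,j}\frac{d_{ij}}{y_j}=\sum_j\frac{c_j}{y_j}=r_+.
$$

Hence

$$
\sum_i r_i\,\frac{(x_i-1)^2}{x_i}=\sum_i r_ix_i-2r_++\sum_i\frac{r_i}{x_i}\le r_+-2r_++c_+=0.
$$

Thus every $x_i$ equals one, and $R^*=C^*$ by (5.4). $\square$

**Example 5.3.** The three-points inequality can be an equality at every step. Take the standard example of slow convergence, in which $r=c=(1,1)$ and

$$
A=\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad
A(t)=\begin{pmatrix}\frac1{t+1}&\frac t{t+1}\\[2pt]1&0\end{pmatrix}\quad\text{for odd }t.
$$

For even $t\ge2$, the matrix $A(t)$ is the transpose of the last expression. For all $t\ge1$ we obtain $g(t)=4/(t+1)$. When (4.1) is applied as in the proof of Theorem 5.1, both sides equal $4/((t+1)(t+2))$.

**Remark 5.4.** The proof of Gietl and Reffel also shows that the pair $(C^*,R^*)$ minimizes the I-divergence $\mathrm I(C\,|\,R)$. Here $C$ and $R$ range over the nonnegative matrices dominated by $A$ with column sums $c$ and row sums $r$, respectively. The divergence is $\sum_{c_{ij}>0}c_{ij}\log(c_{ij}/r_{ij})$ if $C$ is dominated by $R$, and infinite otherwise.

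This property can be recovered after the fact. Suppose the divergence is finite, and apply $u\log(u/v)\ge u-v$ to $u=c_{ij}$ and $v=y_jr_{ij}$, reading the left-hand side as zero when $u=0$. Since $y_jr_{ij}\le r_{ij}/x_i$ by (5.5), we get from (5.4) that

$$
\mathrm I(C\,|\,R)\ge\sum_jc_j\log y_j+c_+-\sum_i\frac{r_i}{x_i}=\sum_jc_j\log y_j=\mathrm I(C^*\,|\,R^*).
$$

**Remark 5.5.** Our proof gives a computable bound on the distance to the limits. Let $t\ge2$ be even, and put $e_i:=a_{i+}(t)-r_i$. The computation (4.2), carried out for rows, shows

$$
g(t)=\sum_{i,p}|a_{i+}(t)r_p-r_ia_{p+}(t)|=\sum_{i,p}|e_ir_p-r_ie_p|\le2r_+\sum_i|e_i|.
$$

Summing (5.3) from step $t$ onwards, we obtain

$$
\|A(t)-C^*\|+\|A(t+1)-R^*\|\le\frac{2r_+}{\delta}\sum_i|a_{i+}(t)-r_i|. \tag{5.6}
$$

When the whole sequence converges, the right-hand side tends to zero. It then provides a stopping rule whose constant does not depend on $A$. When $C^*\neq R^*$, the bound remains true but does not tend to zero.

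## 6. Outlook

Gietl and Reffel ask whether the subsequences also converge when more than two marginals are fitted cyclically, and whether they converge on continuous spaces. Our argument does not answer either question. With more than two marginals, $A(t)$ and $A(t+2)$ need not share a marginal, so Lemma 4.1 does not apply. With atomless marginals, the diagonal $q=j$ is a null set, so the gain in (4.4) disappears. In the finite case, we do not know the best dependence of the bound (5.1) on the marginals.

## A. Geometric interpretation of the three-points inequality

This appendix is not needed for the proofs. Attach to each entry $(i,j)$ the plane segment from the origin to $(s_{ij},t_{ij})$. The Minkowski sum of all these segments is a convex polygon $Z$ of area $G(S,T)/2$. For positive matrices of total sum one, $Z$ is the region between a Lorenz curve and its point reflection (Koshevoy and Mosler 1996).

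Group the segments by columns, so that $Z=Z_1+\dots+Z_\ell$. Replacing $S$ by $U$ makes all segments of column $j$ parallel and preserves the sum of their endpoints. It thus collapses $Z_j$ onto its diagonal from the origin to $(s_{+j},t_{+j})$.

Inequality (4.3) shows that $Z$ loses at least the combined area of the collapsed polygons. Inequality (4.4) says that the area of $Z_j$ is at least half the length of this diagonal times the width of $Z_j$ across it. That product of length and width equals $t_{+j}\sum_i|s_{ij}-u_{ij}|$. Every movement of an IPF subsequence therefore uses up at least a proportional amount of area, and the area available at the first step is at most $r_+c_+$.

## References

Statement numbers refer to the preprint versions where these are listed.

Aas E (2014) Limit points of the iterative scaling procedure. Annals of Operations Research 215:15–23. arXiv:1207.5462

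Baradat A, Ventre E (2024) Convergence of the Sinkhorn algorithm when the Schrödinger problem has no solution. Annales de la Faculté des Sciences de Toulouse 33. arXiv:2207.02977

Bregman L (1967) Proof of the convergence of Sheleikhovskii's method for a problem with transportation constraints. USSR Computational Mathematics and Mathematical Physics 7:191–204

Brossard J, Leuridan C (2018) Iterated proportional fitting procedure and infinite products of stochastic matrices. In: Séminaire de Probabilités XLIX, Springer, Cham. arXiv:1606.09126

Csiszár I (1975) I-divergence geometry of probability distributions and minimization problems. Annals of Probability 3:146–158

Csiszár I, Tusnády G (1984) Information geometry and alternating minimization procedures. Statistics & Decisions, Supplement Issue 1:205–237

Deming W, Stephan F (1940) On a least squares adjustment of a sampled frequency table when the expected marginal totals are known. Annals of Mathematical Statistics 11:427–444

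Gietl C, Reffel F (2013) Accumulation points of the iterative proportional fitting procedure. Metrika 76:783–798. Preprint 07/2012, Institut für Mathematik, Universität Augsburg

Gini C (1912) Variabilità e mutabilità. Cuppini, Bologna

Hayashi K, Hirai H, Sakabe K (2024) Finding Hall blockers by matrix scaling. Mathematics of Operations Research 49. arXiv:2204.07425

Koshevoy G, Mosler K (1996) The Lorenz zonoid of a multivariate distribution. Journal of the American Statistical Association 91:873–882

Kruithof J (1937) Telefoonverkeersrekening. De Ingenieur 52:E15–E25

Wang G (2026) Effective dynamics of the Sinkhorn algorithm in the regime of low entropy regularization. arXiv:2607.00665
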